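\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.4in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\def\bC{\boldsymbol{C}}
\def\bP{\boldsymbol{P}}
\def\bQ{\boldsymbol{Q}}
\def\bU{\boldsymbol{U}}
\def\bV{\boldsymbol{V}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\cA{\mathcal{A}}
\def\cU{\mathcal{U}}
\def\ba{\boldsymbol{a}}
\def\bb{\boldsymbol{b}}
\def\bc{\boldsymbol{c}}
\def\bd{\boldsymbol{d}}
\def\be{\boldsymbol{e}}
\def\bp{\boldsymbol{p}}
\def\bq{\boldsymbol{q}}
\def\bu{\boldsymbol{u}}
\def\bv{\boldsymbol{v}}
\def\bw{\boldsymbol{w}}
\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}

\title{Low-Rank Recovery in Schatten Optimal Transport\\ through a Sum of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

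\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Maunu's theorem that optimal transport with a nuclear norm penalty recovers the block-uniform, low-rank coupling between well-separated clusters. A single identity writes the objective as a constant plus nonnegative terms, and optimality, support and uniqueness are all read off from it. The only tool is the singular value decomposition. The proof covers the whole original range of regularization strengths, which cannot be enlarged in general. We also show that the companion theorem on barycentric displacements is false with the threshold stated in the preprint, and we determine the exact threshold.
\end{abstract}

\section{Introduction}

Optimal transport (OT) matches two distributions at least cost \citep{peyre2019}. When the data come in clusters, one often wants a plan that matches whole clusters and makes no arbitrary choices among their points. Such a plan has low rank.

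To encourage this structure within a convex program, \citet{maunu2025} introduced \emph{Schatten OT}, which penalizes a Schatten norm of an affine image of the coupling. The central guarantee of that paper, its Theorem~4, concerns $R$ well-separated pairs of clusters. For an explicit range of regularization strengths, the nuclear norm penalty selects the rank-$R$ coupling that is uniform on each pair.

The original proof treats the mass between clusters and the mass inside clusters by two different arguments. We show that expanding one sum of squares does the work of both.

\subsection{Contributions}

Our results are as follows.
\begin{itemize}
\item We prove the coupling recovery theorem at full strength from one identity (Theorem~\ref{thm:coupling}). The proof uses no subgradients, duality, convexity or inequalities between matrix norms.
\item We give an example showing that its range of regularization strengths is best possible.
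\item The second recovery result of \citet{maunu2025}, Theorem~6, concerns barycentric displacements. We give a counterexample with four source points and prove a corrected statement with the exact threshold (Theorem~\ref{thm:displacement}). This part is independent of the first.
\end{itemize}

\subsection{Related Work}

The closest work is \citet{maunu2025}, to which both models and the statement of Theorem~\ref{thm:coupling} are due. We know of no other proof of that theorem. All theorem numbers, comparisons and corrections below refer to the October 2025 preprint. A journal version appeared in 2026, and we have not examined its text.

Rank constraints on couplings were studied by \citet{forrow2019} and \citet{scetbon2021}, and more recently reduced to clustering by \citet{schmidt2026}. Outside OT, \citet{ames2011} recover planted blocks by nuclear norm minimization, using subgradient certificates.

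Both ingredients of our proof are standard. The first is the balanced factorization of a matrix, which underlies the variational formula for the nuclear norm \citep{srebro2004,recht2010}. The second is that the quadratic form of a graph Laplacian vanishes only on functions that are constant on connected components \citep{luxburg2007}. \citet{samberg2026} obtain block-constant couplings by adding such forms to the OT objective. Our observation is that the nuclear norm already contains one, evaluated on the balanced factors of the coupling.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean norm. The nuclear norm $\|\cdot\|_{S_1}$ is the sum of the singular values, and $\|\cdot\|_F$ is the Frobenius norm. The closed ball with center $\bc$ and radius $\rho$ is $B(\bc,\rho)$. A minimum over the empty set is $+\infty$.

\subsection{Organization}

Section~\ref{sec:background} recalls the program and describes the method. Section~\ref{sec:theory} states the theorems and compares our argument with the original one. The proofs are in Appendix~\ref{app:proofs}, and the whole of the new proof of coupling recovery is Appendix~\ref{app:coupling}.

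\section{Background and Method}
\label{sec:background}

We define the two objectives in Section~\ref{subsec:program}, and then explain in Section~\ref{subsec:factors} how we handle the nuclear norm.

\subsection{Nuclear Norm Regularized OT}
\label{subsec:program}

Let $\bx_1,\dots,\bx_m\in\R^d$ be source points and $\by_1,\dots,\by_n\in\R^d$ target points, weighted by positive probability vectors $\ba$ and $\bb$. A \emph{coupling} is a nonnegative $m\times n$ matrix with row sums $\ba$ and column sums $\bb$. The set of couplings is $\cU(\ba,\bb)$, and the cost matrix is $\bC_{ij}=\|\bx_i-\by_j\|^2$. We minimize over $\cU(\ba,\bb)$ one of the objectives
\[
F_\lambda(\bP)=\langle\bC,\bP\rangle+\lambda\|\bP\|_{S_1},
\qquad
G_\lambda(\bP)=\langle\bC,\bP\rangle+\lambda\|\cA(\bP)\|_{S_1}.
\]
Here $\cA(\bP)$ is the \emph{displacement matrix}. Its $i$th column is $\sqrt{a_i}\,(T_{\bP}(\bx_i)-\bx_i)$, where $T_{\bP}(\bx_i)=a_i^{-1}\sum_j\bP_{ij}\by_j$ is the barycentric map.

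\subsection{Balanced Factors}
\label{subsec:factors}

Sharing the singular values of $\bP$ equally between its left and right singular vectors attaches a vector $\bp_i$ to each source and a vector $\bq_j$ to each target. The entries of $\bP$ are the inner products $\langle\bp_i,\bq_j\rangle$, and the squared lengths of either family add up to $\|\bP\|_{S_1}$. Both terms of $F_\lambda$ are therefore quadratic in these vectors. The method is to complete the square.

\section{Theory}
\label{sec:theory}

Section~\ref{subsec:coupling} treats coupling recovery, and Section~\ref{subsec:displacement} treats displacement recovery. Section~\ref{subsec:discussion} explains what the new proof removes.

\subsection{Low-Rank Coupling Recovery}
\label{subsec:coupling}

The hypotheses are those of \citet[Theorem~4]{maunu2025}. The first fixes the sizes of the clusters.

\begin{assumption}\label{assump:clusters}
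For integers $R,g\ge1$, we have $m=n=Rg$ and $a_i=b_j=1/n$. The sets $S_1,\dots,S_R$ partition the source indices, the sets $T_1,\dots,T_R$ partition the target indices, and each of these sets has $g$ elements.
\end{assumption}

The second fixes their geometry.

\begin{assumption}\label{assump:geometry}
There are centers $\bc_t,\bd_t\in\R^d$ and a radius $\rho>0$ with the following properties.
\begin{enumerate}
\item The balls $B(\bc_t,\rho)$ are pairwise disjoint, as are the balls $B(\bd_t,\rho)$. They contain the points indexed by $S_t$ and by $T_t$, respectively.
\item For each $i\in S_t$, the distance $\|\bx_i-\by_j\|$ is the same for all $j\in T_t$.
\item $\Gamma:=\min_{s\ne t}\|\bc_t-\bd_s\|$ and $\gamma:=\max_t\|\bc_t-\bd_t\|$ satisfy $\Gamma>\gamma+4\rho$.
\end{enumerate}
\end{assumption}

Let $\Omega=\bigcup_t(S_t\times T_t)$, and let $\bP^\star$ be the coupling equal to $1/(ng)$ on $\Omega$ and to zero elsewhere. By the second condition, $\bC_{ij}$ has a value $r_i$ independent of $j$ when $(i,j)\in\Omega$. The least extra cost of leaving a cluster is
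\[
\Delta_{\min}:=\min_{(i,j)\notin\Omega}(\bC_{ij}-r_i).
\]
The first and third conditions serve only to make this number positive. Indeed, by the triangle inequality, pairs in $\Omega$ are at distance at most $\gamma+2\rho$, and all other pairs are at distance at least $\Gamma-2\rho>\gamma+2\rho$.

\begin{theorem}[{\citealp[Theorem~4]{maunu2025}}]\label{thm:coupling}
Suppose Assumptions~\ref{assump:clusters} and~\ref{assump:geometry} hold and
\[
0\le\lambda<g\,\Delta_{\min}.
\]
Then $\bP^\star$ has rank $R$ and minimizes $F_\lambda$, and every minimizer is supported on $\Omega$. If $\lambda>0$, then $\bP^\star$ is the only minimizer.
\end{theorem}

The original statement speaks of ``the minimizer'' at $\lambda=0$ as well. There, every coupling supported on $\Omega$ is optimal, as Maunu notes, so uniqueness fails unless $g=1$.

The proof shows that $F_\lambda(\bP)-F_\lambda(\bP^\star)$ is \emph{equal} to
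\[
\sum_{(i,j)\notin\Omega}\Big(\bC_{ij}-r_i-\frac{\lambda}{g}\Big)\bP_{ij}
+\frac{\lambda}{2g}\sum_{(i,j)\in\Omega}\|\bp_i-\bq_j\|^2 .
\]
The first sum charges mass outside the blocks, and the second charges any variation inside them.

\paragraph{Sharpness:} The bound $g\Delta_{\min}$ cannot be raised for any $R\ge2$ and $g\ge1$. Take an orthonormal family $\{\be_t,\bw_i,\bw'_j\}$, and put $\bx_i=3\be_t+\bw_i$ for $i\in S_t$ and $\by_j=3\be_t+\bw'_j$ for $j\in T_t$. The assumptions hold with $\bc_t=\bd_t=3\be_t$ and $\rho=1$. The cost is $2$ on $\Omega$ and $20$ elsewhere, so $\Delta_{\min}=18$. The constant coupling $\bP_{ij}=1/n^2$ has nuclear norm $1/n$, which gives
\[
F_\lambda(\bP)-F_\lambda(\bP^\star)=(1-1/R)(\Delta_{\min}-\lambda/g).
\]
This is negative as soon as $\lambda>g\Delta_{\min}$.

\subsection{Low-Rank Displacement Recovery}
\label{subsec:displacement}

In the second model of \citet{maunu2025}, the sources lie on a line and the targets form symmetric pairs about it.

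\begin{assumption}\label{assump:pairs}
Let $\bu,\bv\in\R^d$ be orthonormal, let $0<\mu_1<\dots<\mu_R$ with $R\ge2$, and let $\rho,\varepsilon>0$.
\begin{enumerate}
\item Nonempty sets $S_1,\dots,S_R$ partition $[m]$, and $\bx_i=(\mu_t+\xi_i)\bu$ with $|\xi_i|\le\rho$ for $i\in S_t$.
\item The targets are $\by_{t,\pm}=\mu_t\bu\pm\varepsilon\bv$, each of mass $\frac12\sum_{i\in S_t}a_i$.
\item $\Lambda:=\min_{t<R}(\mu_{t+1}-\mu_t)>2\rho$.
\end{enumerate}
\end{assumption}

Say that a coupling \emph{respects the clusters} if it sends each $S_t$ only to $\by_{t,\pm}$. Let $\bQ^\star$ be the one that splits every source evenly between its two targets, and put
\[
\sigma:=\Big(\sum_i a_i\xi_i^2\Big)^{1/2}\le\rho .
\]
The barycentric map of $\bQ^\star$ sends $S_t$ to $\mu_t\bu$, so it has rank one. Its displacement matrix has rank at most one and nuclear norm $\sigma$. Theorem~6 of \citet{maunu2025} asserts that the minimizer of $G_\lambda$ respects the clusters whenever $0\le\lambda<\Lambda-2\rho$.

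\paragraph{A counterexample:} Let $R=2$, $\mu_1=1$, $\mu_2=5$ and $\rho=1$, so that $\Lambda-2\rho=2$. Place masses $\frac38,\frac18,\frac18,\frac38$ at $\bu,2\bu,4\bu,5\bu$. All couplings that respect the clusters have the same transport cost, and they satisfy $\|\cA(\bP)\|_{S_1}\ge\|\bu^\top\cA(\bP)\|=\sigma=\frac12$. Now modify $\bQ^\star$ so that each of $2\bu$ and $4\bu$ sends a quarter of its mass to the far pair, keeping all splits even. The marginals are unchanged, the transport cost rises by $2\cdot\frac1{32}(9-1)=\frac12$, and the displacement matrix becomes zero. Hence no minimizer respects the clusters when $1<\lambda<2$.

The gap in the original argument is its use of the bound $|\xi_i|\le\sigma$, which does not follow from $|\xi_i|\le\rho$. The correct threshold is as follows.

\begin{theorem}\label{thm:displacement}
Under Assumption~\ref{assump:pairs}, let
\[
\lambda_\star:=\min\Big\{2\sigma\Big(\frac{\mu_{t+1}-\mu_t}{\xi_i-\xi_k}-1\Big):\ t<R,\ i\in S_t,\ k\in S_{t+1},\ \xi_i>\xi_k\Big\}.
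\]
If $0<\lambda<\lambda_\star$, then $\bQ^\star$ is the only minimizer of $G_\lambda$. If $\lambda>\lambda_\star$, then no minimizer respects the clusters.
\end{theorem}

Since $\xi_i-\xi_k\le2\rho$, we always have $\lambda_\star\ge(\sigma/\rho)(\Lambda-2\rho)$, with equality in the counterexample. The stated threshold thus becomes valid once it is multiplied by $\sigma/\rho$.

\subsection{Discussion}
\label{subsec:discussion}

The original proof of Theorem~\ref{thm:coupling} first constructs a subgradient of the nuclear norm at $\bP^\star$. Convexity then leads to a linear problem with a tilted cost, which excludes mass between clusters. This leaves the blocks undetermined, so a second argument follows. It splits each block orthogonally into a constant part and a remainder, bounds the nuclear norm below by the Frobenius norm, and adds the bounds over the blocks.

In our notation, Maunu's subgradient inequality reads $g\|\bP\|_{S_1}\ge\sum_\Omega\bP_{ij}$, and the tilted cost gaps are our coefficients $\bC_{ij}-r_i-\lambda/g$. The new point is that the slack in this inequality is a sum of squares, namely half of \eqref{eq:squares} below. Writing it down proves the inequality without convex analysis. It also shows when equality holds, so the second argument is no longer needed.

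\section{Conclusion}

Low-rank coupling recovery in Schatten OT follows from completing a square in the balanced factors of the coupling. The argument reaches the best possible range of regularization strengths. It applies unchanged to any cost matrix that is constant along each row of $\Omega$ and has $\Delta_{\min}>0$. Displacement recovery also holds, once its threshold accounts for the spread $\sigma$ of the sources.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:coupling}}
\label{app:coupling}

\begin{proof}
Let $\bP$ be any coupling, with singular value decomposition $\bU\bSigma\bV^\top$. The rows $\bp_i$ of $\bU\bSigma^{1/2}$ and $\bq_j$ of $\bV\bSigma^{1/2}$ satisfy
\[
\langle\bp_i,\bq_j\rangle=\bP_{ij},
\qquad
\sum_i\|\bp_i\|^2=\sum_j\|\bq_j\|^2=\|\bP\|_{S_1}.
\]
Each $i$ and each $j$ belongs to exactly $g$ pairs of $\Omega$, so
\begin{equation}\label{eq:squares}
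\sum_{(i,j)\in\Omega}\|\bp_i-\bq_j\|^2=2g\|\bP\|_{S_1}-2\sum_{(i,j)\in\Omega}\bP_{ij}.
\end{equation}
Solve for $\|\bP\|_{S_1}$ and substitute into $F_\lambda$. Since $\bC_{ij}=r_i$ on $\Omega$ and each row of $\bP$ sums to $1/n$,
\[
F_\lambda(\bP)=\frac1n\sum_i r_i+\frac{\lambda}{g}
+\sum_{(i,j)\notin\Omega}\underbrace{\Big(\bC_{ij}-r_i-\frac{\lambda}{g}\Big)}_{\ge\,\Delta_{\min}-\lambda/g\,>\,0}\bP_{ij}
+\frac{\lambda}{2g}\sum_{(i,j)\in\Omega}\|\bp_i-\bq_j\|^2 .
\]
Thus $F_\lambda(\bP)\ge\frac1n\sum_i r_i+\lambda/g$. The coupling $\bP^\star$ attains this bound: each of its $R$ constant blocks has the single nonzero singular value $1/n$, so it has rank $R$ and nuclear norm $R/n=1/g$.

At any minimizer, therefore, the last two terms vanish. The first of them gives $\bP=0$ off $\Omega$. If $\lambda>0$, the second gives $\bp_i=\bq_j$ for all $i\in S_t$ and $j\in T_t$. Then $\bP$ is constant on each block, and the row sums force $\bP=\bP^\star$.
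\end{proof}

\subsection{Proof of Theorem~\ref{thm:displacement}}

Step~1 below is Maunu's linearization of the penalty, obtained here from the Cauchy--Schwarz inequality. Step~2 is the classical argument that monotone couplings are optimal on the line.

\begin{proof}
Draw a source index $I$ and a target from a coupling $\bP$. Write the source as $(M+\xi)\bu$, where $\xi=\xi_I$, and the target as $N\bu+W\bv$. By the choice of target masses, $M$ and $N$ have the same law on $\{\mu_1,\dots,\mu_R\}$. Put $H=N-M$, $\bar H=\E[H\mid I]$ and $\bar W=\E[W\mid I]$. Then
\begin{equation}\label{eq:prob}
\langle\bC,\bP\rangle=\E(\xi-H)^2+\varepsilon^2,
\qquad
\|\cA(\bP)\|_F^2=\E(\xi-\bar H)^2+\E\bar W^2 .
\end{equation}
The coupling respects the clusters exactly when $H=0$ almost surely, and it equals $\bQ^\star$ exactly when also $\bar W=0$. If $\sigma=0$, then $\lambda_\star=\infty$ and $G_\lambda(\bP)-G_\lambda(\bQ^\star)=\E H^2+\lambda\|\cA(\bP)\|_{S_1}$, which proves the claim. So assume $\sigma>0$.

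\medskip
\noindent\textbf{Step 1: A linear lower bound.}
By \eqref{eq:prob} and the Cauchy--Schwarz inequality,
\[
\|\cA(\bP)\|_{S_1}\ge\|\cA(\bP)\|_F\ge\big(\E(\xi-\bar H)^2\big)^{1/2}
\ge\frac{\E[\xi(\xi-\bar H)]}{\sigma}=\sigma-\frac{\E[\xi H]}{\sigma}.
\]
The second inequality is strict unless $\bar W=0$. Let $\kappa=1+\lambda/(2\sigma)$, and set $z_i=\mu_t+\kappa\xi_i$ for $i\in S_t$. Since $\E M^2=\E N^2$, we have $\E H^2=-2\E[MH]$, and so
\begin{equation}\label{eq:linear}
G_\lambda(\bP)-G_\lambda(\bQ^\star)\ge\E[H^2-2\kappa\xi H]=2\,\E[z_I(M-N)].
\end{equation}

\medskip
\noindent\textbf{Step 2: Below the threshold.}
If $0<\lambda<\lambda_\star$, then $z_i<z_k$ whenever $i\in S_t$ and $k\in S_{t+1}$. For $t<R$, choose $\theta_t$ strictly between the values $z_i$ of the first $t$ clusters and those of the others. The variable $D_t=\mathbf 1\{M>\mu_t\}-\mathbf 1\{N>\mu_t\}$ has mean zero, and $M-N=\sum_{t<R}(\mu_{t+1}-\mu_t)D_t$. Hence
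\[
\E[z_I(M-N)]=\sum_{t<R}(\mu_{t+1}-\mu_t)\,\E[(z_I-\theta_t)D_t].
\]
The product $(z_I-\theta_t)D_t$ is positive whenever $D_t\ne0$. Thus $G_\lambda(\bP)\ge G_\lambda(\bQ^\star)$, and equality requires $H=0$ and $\bar W=0$, that is, $\bP=\bQ^\star$.

\medskip
\noindent\textbf{Step 3: Above the threshold.}
If $\lambda>\lambda_\star$, then $z_i>z_k$ for some $i\in S_t$ and $k\in S_{t+1}$. Starting from $\bQ^\star$, redirect a small mass $\delta$ of $\bx_i$ to $\by_{t+1,\pm}$ and the same mass of $\bx_k$ to $\by_{t,\pm}$, keeping all splits even. The resulting coupling $\bP$ has $\bar W=0$, so $\cA(\bP)$ has rank at most one. As $\bar H=O(\delta)$, equation \eqref{eq:prob} gives
\[
\|\cA(\bP)\|_{S_1}=\|\cA(\bP)\|_F=\sigma-\E[\xi H]/\sigma+O(\delta^2).
\]
Therefore \eqref{eq:linear} is an equality up to $O(\delta^2)$, and for small $\delta>0$,
\[
G_\lambda(\bP)-G_\lambda(\bQ^\star)=-2\delta(\mu_{t+1}-\mu_t)(z_i-z_k)+O(\delta^2)<0 .
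\]
By \eqref{eq:linear}, every coupling that respects the clusters has objective at least $G_\lambda(\bQ^\star)$, so none of them is a minimizer.
\end{proof}

\end{document}
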